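\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\VC}{\mathrm{VC}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\ED}{\mathrm{ED}}
\newcommand{\Br}{\mathrm{Br}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{Thither they return again\\[4pt]
\large Learning without Forgetting, and a Universal Mistake Bound for Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The epoch dimension $\ED_n(H)$ of Aberl\'e, Quinn, and Saday determines, up to a logarithm, the cost of learning a fixed concept when the distribution of the examples shifts $n-1$ times. We show that it also governs distributions that shift in every round. To any sequence of distributions we attach a non-increasing sequence of numbers $\Br_n$, its \emph{breadth}. For every class $H$, and every model of independent examples that is closed under renaming points and withholding examples, the optimal expected number of mistakes is $\max_n\min(\ED_n(H),\Br_n)$ up to absolute constants. One learner, told nothing about the model, attains this bound. Without closure under withholding, no formula in the epoch dimensions is possible. The proof rests on a one-inclusion theorem for growing samples: a predictor can be retrained $n$ times so that at most $2\ED_n(H)$ examples are \emph{ever} leave-one-out errors. It follows that never forgetting $n$ tasks costs only a constant factor more than learning each as it comes, and that $s$ unknown distributions, mixed and revisited on any fixed schedule, cost $O(\ED_s(H)\log T)$ mistakes in $T$ rounds.
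\end{abstract}

\section{Introduction}

\begin{flushright}
\begin{minipage}{0.6\textwidth}\small
All the rivers run into the sea; yet the sea is not full; unto the place from whence the rivers come, thither they return again.

\raggedleft ---Ecclesiastes 1:7
\end{minipage}
\end{flushright}

Let one unknown member $c$ of a class $H\subseteq\{0,1\}^Q$, the \emph{law}, label a stream of $T$ examples. Aberl\'e, Quinn, and Saday [AQS26] studied streams made of $n$ i.i.d.\ stretches. They found that the best possible number of mistakes is, within a factor $O(\log T)$, a combinatorial quantity $\ED_n(H)$, which rises from the VC dimension to the Littlestone dimension as $n$ grows.

Counting shifts is a coarse way to measure change. A stream that alternates between two distributions shifts in every round, and so may a stream whose densities stay bounded. For such streams the count yields nothing better than Littlestone's bound. The existing analyses [WGS23; BRS24; Bla25] use the VC dimension instead, which does not distinguish a class whose difficulty is paid for once from a class whose difficulty returns. Does each model of change need its own dimension?

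Our main result, Theorem~\ref{thm:main}, is that the epoch dimensions suffice for a whole family of models at once. Divide time into $n$ intervals, add up the distributions within each, and take the smallest measure that dominates all $n$ sums. Its mass, for the best division, is the \emph{breadth} $\Br_n$. The class supplies a rising curve and the stream a falling one, and the optimal number of mistakes is the height at which they cross:
\[
\Opt\;\asymp\;\max_n\ \min\big(\ED_n(H),\ \Br_n\big).
\]
This holds with absolute constants for every class and every model closed under renaming points and withholding examples, and a single learner is optimal in all these models. Smoothed learning with an unknown base measure is one instance (Corollary~\ref{cor:density}). Closure under withholding cannot be dropped: without it, two classes with identical epoch dimensions can have optima that differ quadratically (Proposition~\ref{prop:preview}).

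The obstacle to the upper bound is forgetting. Old distributions can return at any time, so the learner must stay right on them while it learns new ones. Retraining on all the data keeps the error small at each moment, but the errors can move at each retraining, and the stream can visit each in turn. We must bound the set of points that are \emph{ever} mispredicted. Theorem~\ref{thm:loo} does so, by an extension of the one-inclusion bound of [HLW94] to growing samples. It also shows that remembering all past tasks is no more expensive than learning the current one (Theorem~\ref{thm:forget}).

Our adversary fixes its distributions in advance, whereas the adversary of [AQS26] may choose them as it goes. Section~\ref{sec:adaptive} treats adaptive choices beneath a fixed measure, at the price of logarithmic factors.

\section{Patterns of shift and their breadth}

Throughout, $1\le\VC(H)<\infty$, the horizon $T\ge2$ is known, and $O(\cdot)$ and $\asymp$ hide absolute constants. As in [AQS26], we take measurability for granted; for countable $Q$ there is nothing to assume. For a class $V$ and a finite set $S$ of labeled points, $V_S$ is the set of members of $V$ consistent with $S$. We write $\|\nu\|$ for the mass of a measure, and $\bigvee_j\nu_j$ for the measure whose density is the pointwise maximum of the densities of the $\nu_j$.

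\begin{definition}[Epoch dimension {[AQS26]}]
An \emph{epoch tree} of depth $n$ asks $n$ batches of questions. Each node holds a finite, possibly empty, batch of points, and a labeling of the batch selects the next node. A class $V$ \emph{shatters} the tree if every sequence of $n$ labelings along a path is realized by one member of $V$. For $V\ne\emptyset$, $\ED_n(V)$ is the largest $N$ such that $V$ shatters a tree of depth $n$ with exactly $N$ points on every path, and $\ED_0(V)=0$.
\end{definition}

\begin{definition}[Patterns and models]
A \emph{pattern} on a space $\Omega$ is a sequence $P=(P_1,\dots,P_T)$ of measures of mass at most $1$. A \emph{model} is a nonempty set $\M$ of patterns on $Q$. The adversary picks $c\in H$ and $D\in\M$. In round $t$, independently of the other rounds, a point $x_t$ is drawn from $D_t$; with the remaining probability $1-\|D_t\|$ the round is \emph{blank} and nothing happens. The learner predicts the label of $x_t$, possibly at random, and is then shown $c(x_t)$. We write $M$ for its number of mistakes and $\Opt(H;\M)$ for the minimax value of $\E M$.
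\end{definition}

\begin{definition}[Copies]
A pattern $D$ on $Q$ is a \emph{copy} of a pattern $P$ on $\Omega$ if there is a Markov kernel $\kappa$ from $\Omega$ to $Q$ with $D_t\le\kappa P_t$ for all $t$. The model of all copies of $P$ is $[P]$. A model is \emph{closed} if it contains every copy of each of its members.
\end{definition}

The kernel renames the points, possibly at random, in the same way in every round. The inequality lets the adversary withhold examples. A learner facing $[P]$ may thus know how the available examples change over time, but not where in $Q$ they lie or which will be shown.

\begin{definition}[Breadth]
For an interval $I$ of rounds let $P_I=\sum_{t\in I}P_t$. The \emph{breadth} of $P$ at depth $n$ is
\[
\Br_n(P)=\min\Big\|\bigvee_jP_{I_j}\Big\|,
\]
the minimum being over partitions of $\{1,\dots,T\}$ into at most $n$ intervals $I_j$. The \emph{crossing value} is
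\[
\Gamma(H,P)=\max_{1\le n\le T}\min\big(\ED_n(H),\Br_n(P)\big).
\]
For a model, $\Br_n(\M)=\sup_{D\in\M}\Br_n(D)$, and $\Gamma(H,\M)$ is defined by the same formula. Thus $\Gamma(H,\M)=\sup_{D\in\M}\Gamma(H,D)$.
\end{definition}

\section{Basic properties}

We use the following facts about the epoch dimension.

\begin{proposition}[{[AQS26, Sections 2 and 3]}]\label{prop:facts}
Let $\emptyset\ne V\subseteq H$.
\begin{enumerate}
\item[(a)] $\ED_{r+1}(V)=\max_A\big(|A|+\min_\mu\ED_r(V_\mu)\big)$, where $A$ ranges over the sets shattered by $V$ and $\mu$ over the labelings of $A$.
\item[(b)] $\ED_r(V)$ is non-decreasing in $r$ and in $V$, and
\[\min(r,\LD(V))\le\ED_r(V)\le\min(r\VC(V),\LD(V)).\]
\item[(c)] For every $N\le\ED_r(V)$, $V$ shatters a tree of depth $r$ with $N$ points on every path. The points on a path of a shattered tree are distinct.
\end{enumerate}
\end{proposition}

\begin{lemma}[Subadditivity and a spare point]\label{lem:sub}
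We have $\ED_{a+b}(H)\le\ED_a(H)+\ED_b(H)$. Moreover, for every $n\ge1$ there is a point $x_0$ such that $H'=\{h\in H:h(x_0)=0\}$ is nonempty and $\ED_n(H')\ge\ED_n(H)-1$.
\end{lemma}

\begin{proof}
Induction on $a$, using Proposition~\ref{prop:facts}(a), gives $\ED_{a+b}(V)\le\ED_a(V)+\ED_b(H)$ for all nonempty $V\subseteq H$. For the second claim, take $x_0$ from the first nonempty batch of an optimal tree, keep the paths that label it $0$, and delete it.
\end{proof}

Breadth is non-increasing in $n$, and $\Br_1(P)=\sum_t\|P_t\|$. Kernels preserve order and mass, so a copy of $P$ has at most the breadth of $P$. Since $\ED_1(H)\ge1$,
\begin{equation}\label{eq:small}
\Gamma(H,P)<1\quad\text{implies}\quad\Gamma(H,P)=\sum_t\|P_t\|.
\end{equation}
The next lemma says that a broad pattern can be cut into many successive slices that occupy separate shares of the space.

\begin{lemma}[Slicing]\label{lem:slice}
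Let $1\le n\le N$ and $\Br_n(P)\ge N$. There are a partition of the rounds into consecutive intervals $I_1,\dots,I_R$ and functions $\phi_1,\dots,\phi_R:\Omega\to[0,1]$ with sum $1$ such that the masses $m_j=\int\phi_j\,dP_{I_j}$ satisfy
\[
m_j\le 2N/n\quad\text{for all }j,\qquad\sum_jm_j\ge N/2.
\]
\end{lemma}

\begin{proof}
Identify measures with their densities with respect to $\sum_tP_t$. Let $a=N/n\ge1$ and $e_0=0$. Going from left to right, let $I_j$ be the shortest next interval for which $e_j=e_{j-1}\vee P_{I_j}$ has $\|e_j\|\ge\|e_{j-1}\|+a$, or all the remaining rounds if there is none. One round adds at most $1$ to the mass, so $\|e_j\|-\|e_{j-1}\|\le2a$. Also $\|e_R\|\ge N$: if $R\le n$ this is the hypothesis, and otherwise the first $n$ intervals each add at least $a$.

Put $\phi_j=(e_j-e_{j-1})/e_R$, with any choice summing to $1$ on the null set where $e_R=0$. Wherever $e_j>e_{j-1}$, the density of $P_{I_j}$ is $e_j$. Hence
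\[
m_j=\int\frac{e_j(e_j-e_{j-1})}{e_R}\le\|e_j\|-\|e_{j-1}\|\le 2a.
\]
Finally $e_j(e_j-e_{j-1})\ge\frac12(e_j^2-e_{j-1}^2)$, so $\sum_jm_j\ge\frac12\|e_R\|$.
\end{proof}

\section{Examples}

\begin{example}[Arbitrary sequences]
Let $P_t=\delta_t$ on $\Omega=\{1,\dots,T\}$. Every sequence of points is a copy of $P$, and $\Br_n(P)=T$. So $\Gamma(H,P)=\min(\LD(H),T)$, which is Littlestone's bound [Lit88].
\end{example}

\begin{example}[Runs]\label{ex:runs}
For $n\le T$ and $\varepsilon\le1$, divide the rounds into $n$ runs of length at least $\lfloor T/n\rfloor$, and let $P_t=\varepsilon\delta_i$ in the $i$-th run. A partition into $n$ intervals cuts run $i$ into $n_i$ pieces, with $\sum_in_i\le2n$. The envelope has mass at least $\varepsilon\lfloor T/n\rfloor\sum_i1/n_i$, and $\sum_i1/n_i\ge n/2$. Hence $\Br_n(P)\ge\varepsilon T/4$.
\end{example}

\begin{example}[Bounded densities]\label{ex:density}
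For $1<q\le\infty$ and $K\ge2$, let $\mathcal S_{q,K}$ consist of the sequences of probability distributions on $Q$ for which some probability measure $\mu$ satisfies $\|dD_t/d\mu\|_{L^q(\mu)}\le K$ for all $t$. The case $q=\infty$ is $\sigma$-smoothness with an unknown base measure, where $\sigma=1/K$. For $n\le T$, take $n$ intervals of length at most $2T/n$, and let $b_j$ be the density of $D_{I_j}$. Since $\|\max_jb_j\|_1\le\|\max_jb_j\|_q\le n^{1/q}\max_j\|b_j\|_q$,
\[
\Br_n(\mathcal S_{q,K})\le\min\big(T,\ 2KTn^{1/q-1}\big).
\]
\end{example}

Table~\ref{tab} combines this with the epoch dimensions computed in [AQS26]. Its last two classes have the same VC dimension and the same Littlestone dimension, but different rates.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
class $H$ & $\ED_n(H)$ & $\Opt(H;\mathcal S_{\infty,K})$ & $\Opt(H;\mathcal S_{2,K})$\\
\midrule
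cube on $d$ points & $d$ & $d$ & $d$\\
thresholds & $n$ & $\sqrt{KT}$ & $(KT)^{2/3}$\\
thresholds $\times$ cube & $n+d$ & $d+\sqrt{KT}$ & $d+(KT)^{2/3}$\\
half-spaces in $\mathbb R^d$ & $dn+1$ & $\sqrt{dKT}$ & $d^{1/3}(KT)^{2/3}$\\
\bottomrule
\end{tabular}
\caption{Optimal numbers of mistakes, up to absolute constants, by Corollary~\ref{cor:density}. Entries in the last two columns are to be capped at $T$.}
\label{tab}
\end{table}

\section{A lower bound for every pattern}

The adversary of [AQS26] follows a random path in an epoch tree. Slicing lets us fit such a path inside any pattern.

\begin{theorem}[Sliced views]\label{thm:lower}
For every pattern $P$, $\Opt(H;[P])\ge\Gamma(H,P)/82$.
\end{theorem}

\begin{proof}
Write $\Gamma=\Gamma(H,P)$. If $\Gamma<1$, map all of $\Omega$ to one shattered point with a fair random label. By \eqref{eq:small} the point appears with probability at least $1-e^{-\Gamma}\ge\Gamma/2$, which forces $\Gamma/4$ expected mistakes.

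Otherwise let $N=\lfloor\Gamma\rfloor$, and choose $n$ with $\ED_n(H)\ge N$ and $\Br_n(P)\ge N$. We may assume $n\le N$, because $\ED_N(H)\ge\min(N,\LD(H))=N$. Apply Lemma~\ref{lem:slice}. Let $n'=\lceil n/8\rceil$ and $N'=\lceil N/8\rceil$. By Lemma~\ref{lem:sub}, $\ED_{n'}(H)\ge N'$, so $H$ shatters a tree of depth $n'$ with $N'$ points on every path. Label its batches by fair coins, let $A_1,\dots,A_{n'}$ be the batches met, and let $c$ realize their labels.

Hand out the intervals from left to right: $A_i$ receives the shortest run of remaining intervals whose masses $m_j$ add up to at least $|A_i|/4$. Each batch overshoots by at most $2N/n$, and $(n'-1)\cdot2N/n\le N/4$. So when the turn of $A_i$ comes, the mass left is at least $N/4-\sum_{l<i}|A_l|/4\ge|A_i|/4$, and every batch is served.

Let $U_j$ be uniform on the batch that received $I_j$, and an arbitrary distribution if none did. Define
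\[
\kappa(\omega)=\sum_j\phi_j(\omega)\,U_j,\qquad D_t=\Big(\int\phi_j\,dP_t\Big)U_j\quad(t\in I_j),
\]
except that $D_t=0$ on intervals that were not handed out. Then $D_t\le\kappa P_t$, so $D\in[P]$.

Condition on the labels of $A_1,\dots,A_{i-1}$. They determine $A_i$, its intervals, and all $D_t$ up to the end of those intervals. Over these intervals each $x\in A_i$ has total mass at least $1/4$, so it appears with probability at least $1-e^{-1/4}$. At its first appearance its label is a fair coin independent of the learner's view. Summing over the path,
\[
\E M\ge\tfrac12(1-e^{-1/4})N'\ge\Gamma/82,
\]
since $\Gamma<8N'+1\le9N'$.
\end{proof}

\section{A matching upper bound}

We first build a predictor that rarely forgets. We then turn a bound on forgetting into a bound on mistakes, and finally remove the need to know when to retrain.

\subsection{The anchored predictor}

The \emph{one-inclusion graph} of $C\subseteq\{0,1\}^U$ joins two labelings by an edge in direction $x$ when they differ only at $x$. Haussler, Littlestone, and Warmuth [HLW94] orient it with out-degrees at most $\VC(C)$. We adapt their induction so that each vertex has its own budget.

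\begin{lemma}[Orientation with budgets]\label{lem:orient}
Let $U$ be finite, $C\subseteq\{0,1\}^U$, and $\beta:C\to\{0,1,2,\dots\}$. Suppose that for every $b\ge0$ the class $\{\lambda\in C:\beta(\lambda)\le b\}$ shatters no set of more than $b$ points. Then the one-inclusion graph of $C$ has an orientation in which each $\lambda$ has out-degree at most $\beta(\lambda)$.
\end{lemma}

\begin{proof}
We show by induction on $|U|$ that the number $e(C)$ of edges is at most $\sum_{\lambda\in C}\beta(\lambda)$. This is clear for $U=\emptyset$. Otherwise fix $x\in U$. Let $C'$ be the projection of $C$ to $U\setminus\{x\}$, and let $\beta'$ be the least budget of an extension. Let $C''\subseteq C'$ consist of the labelings with two extensions, and let $\beta''$ be the larger of their budgets minus $1$. At most one labeling has budget $0$, so $\beta''\ge0$.

Both pairs satisfy the hypothesis. Indeed, $\{\beta'\le b\}$ is the projection of $\{\beta\le b\}$; and if $\{\beta''\le b\}$ shatters $A$, then $\{\beta\le b+1\}$ shatters $A\cup\{x\}$. There are $|C''|$ edges in direction $x$. Every other edge projects to an edge of $C'$, and two of them have the same projection only if it is an edge of $C''$. Therefore
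\[
e(C)\le e(C')+e(C'')+|C''|\le\sum_{C'}\beta'+\sum_{C''}(\beta''+1)=\sum_C\beta.
\]
The hypothesis passes to subsets of $C$, so any set of edges is no larger than the total budget of its endpoints. By Hall's theorem, each edge can be assigned to an endpoint with no budget exceeded. Orient it away from that endpoint.
\end{proof}

The layered algorithm of [AQS26] carries the whole version space from one epoch to the next. Deleting one early example may then alter everything it does later. We carry only a few examples, chosen by charging for each one.

\begin{definition}[Anchors]
Fix a linear order on the finite labeled sets. Let $V\subseteq H$ and $r\ge0$, and let $S$ be a finite labeled set with $V_S\ne\emptyset$. The \emph{anchor} of $S$ for $(V,r)$ is the first $W\subseteq S$ that minimizes $|W|+2\ED_r(V_W)$. The \emph{budget} of $S$ is
\[
\beta_{V,r}(S)=2\ED_{r+1}(V)-\min_{W\subseteq S}\big(|W|+2\ED_r(V_W)\big).
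\]
\end{definition}

Taking $W=\emptyset$ shows that budgets are non-negative. Anchors are \emph{stable}: deleting from $S$ a point outside the anchor does not change the anchor. The factor $2$ is what preserves the trade-off between present and future found in [AQS26], despite the charge.

\begin{lemma}[Low-budget labelings]\label{lem:budget}
For finite $U\subseteq Q$ and $b\ge0$, the class $\{\lambda\in V|_U:\beta_{V,r}(\lambda)\le b\}$ shatters no set of more than $b$ points.
\end{lemma}

\begin{proof}
Suppose it shatters $A$. Each labeling $\mu$ of $A$ is a subset of some $\lambda$ of budget at most $b$, so $|A|+2\ED_r(V_\mu)\ge2\ED_{r+1}(V)-b$. By Proposition~\ref{prop:facts}(a),
\[
2\ED_{r+1}(V)\ \ge\ 2|A|+2\min_\mu\ED_r(V_\mu)\ \ge\ |A|+2\ED_{r+1}(V)-b.\qedhere
\]
\end{proof}

For every triple $(V,r,U)$, fix an orientation of the one-inclusion graph of $V|_U$ that respects the budgets $\beta_{V,r}$. By \emph{$n$ cuts} we mean rounds $t_1\le\dots\le t_n$, and we put $t_0=0$ and $t_{n+1}=T$.

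\begin{definition}[Anchored predictor]
Fix $n$ cuts. Let $z$ be a finite list of examples labeled by some $c\in H$, each stamped with a round. Let $S_j$ be the set of examples stamped at most $t_j$. Starting from $V_0=H$, let $W_j$ be the anchor of $S_j$ for $(V_{j-1},n-j)$, and let $V_j=(V_{j-1})_{W_j}$. For $1\le j\le n$, define $f^z_j(x)$ as follows.
\begin{itemize}
\item If $x$ occurs in $S_j$, return its label.
\item Otherwise let $U$ consist of $x$ and the points of $S_j$. If $S_j$ has only one extension in $V_{j-1}|_U$, return its label at $x$.
\item If it has two, return the label at $x$ of the head of the edge between them, in the orientation for $(V_{j-1},n-j,U)$.
\end{itemize}
We say that $z$ \emph{loses} a point $x$ stamped $t$ if $f_j^z(x)\ne c(x)$ for some $j\le n$ with $t_j\ge t$.
\end{definition}

Since $c\in V_j$ for all $j$, this is well defined. The function $f^z_j$ uses only examples stamped at most $t_j$, and does not depend on the later cuts.

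\begin{theorem}[Leave one out, at all later times]\label{thm:loo}
At most $2\ED_n(H)$ entries of $z$ are lost by the list obtained from $z$ by deleting that entry.
\end{theorem}

\begin{proof}
Suppose an entry with point $x$ is lost in this way at cut $j$. No other entry with point $x$ is stamped at most $t_j$, or the label would be known. So distinct lost entries have distinct points, and deleting this entry simply removes $x$ from $S_1,\dots,S_j$.

Let $W_i$ and $V_i$ be computed from the full list. If $x$ occurs in none of the $W_i$, then by stability and induction the shortened list produces the same $V_1,\dots,V_{j-1}$. Its mistake at $x$ then means that an edge in direction $x$ leaves the vertex $S_j$, in the orientation for $(V_{j-1},n-j,U_j)$, where $U_j$ is the set of points of $S_j$. This orientation does not depend on $x$. The number of lost entries is therefore at most
\[
\sum_{j=1}^n\Big(|W_j|+\beta_{V_{j-1},n-j}(S_j)\Big)
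=\sum_{j=1}^n\Big(2\ED_{n-j+1}(V_{j-1})-2\ED_{n-j}(V_j)\Big)=2\ED_n(H).\qedhere
\]
\end{proof}

No predictor can improve this by more than a factor $4$. On a random path of an optimal epoch tree, each point is a leave-one-out error at its own level with probability $\frac12$. By comparison, applying [HLW94] afresh at each cut gives only the bound $n\VC(H)$.

\subsection{Learning without forgetting}

Given $n$ cuts and a stream, let $\sigma$ be a random set containing each round independently with probability $\frac14$, and let $f_j^\sigma$ be the anchored predictor for the examples of the rounds in $\sigma$. The \emph{voted predictor} $F_j(x)$ is the majority value of $f_j^\sigma(x)$ over $\sigma$, with ties going to $0$.

\begin{lemma}[Lasting accuracy]\label{lem:lasting}
For every pattern $D$, every law $c$, and any $n$ fixed cuts, the sets
\[
A_t=\{x:F_j(x)\ne c(x)\text{ for some }j\le n\text{ with }t_j\ge t\}
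\]
satisfy $\E\sum_tD_t(A_t)\le24\,\ED_n(H)$.
\end{lemma}

\begin{proof}
Define $A_t^\sigma$ in the same way from the $f_j^\sigma$. If $x\in A_t$, then
\[
\tfrac12\le\Pr_\sigma[x\in A_t^\sigma]\le\tfrac14+\tfrac34\Pr_\sigma\big[x\in A_t^{\sigma\setminus\{t\}}\big].
\]
Hence $\E D_t(A_t)\le3\,\E D_t(A_t^{\sigma\setminus\{t\}})$. The set $A_t^{\sigma\setminus\{t\}}$, the outcome of round $t$, and the event $t\in\sigma$ are independent, so the right side equals $12\Pr[t\in\sigma,\ x_t\in A_t^{\sigma\setminus\{t\}}]$. By Theorem~\ref{thm:loo}, at most $2\ED_n(H)$ of these events occur together.
\end{proof}

This already settles a basic question of continual learning. Fix a law and $n$ probability distributions $\mu_1,\dots,\mu_n$, the \emph{tasks}. A learner receives $m\ge1$ independent examples from each task in turn, and outputs a function $G_i:Q\to\{0,1\}$ after task $i$. Let $\mathrm{Now}$ and $\mathrm{Ever}$ be the minimax values of
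\[
\E\sum_i\mu_i\{x:G_i(x)\ne c(x)\}\qquad\text{and}\qquad\E\sum_i\mu_i\{x:G_j(x)\ne c(x)\text{ for some }j\ge i\}.
\]
The first asks only for accuracy on the current task. The second charges for a point if any later function gets it wrong, although that function is not told which task the point came from.

\begin{theorem}[Remembering is free]\label{thm:forget}
If $\ED_n(H)\ge3$, then
\[
\frac1{32}\min\Big(n,\frac{\ED_n(H)}m\Big)\le\mathrm{Now}\le\mathrm{Ever}\le\min\Big(n,\frac{24\,\ED_n(H)}m\Big).
\]
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:lasting} with $t_j=jm$. For the lower bound let $n'=\lceil n/2\rceil$. By Lemma~\ref{lem:sub}, $\ED_{n'}(H)\ge\max(2,\ED_n(H)/2)$, and the hypotheses that label some point $x_0$ by $0$ shatter a tree of depth $n'$ with
\[
N=\min\big(\ED_{n'}(H)-1,\ m(n-n'+1)\big)\ge\min\big(\ED_n(H)/4,\ mn/2\big)
\]
points on every path. Follow a random path, and split its batches into nonempty chunks of at most $m$ points. At most $n'+\lfloor(N-1)/m\rfloor\le n$ chunks are needed. Each chunk in turn becomes a task, with mass $1/(2m)$ on each of its points and the rest on $x_0$; any remaining tasks are $\delta_{x_0}$. A point is missing from its task's sample with probability at least $\frac12$, and the function output after that task then errs on it with probability $\frac12$. So $\mathrm{Now}\ge N/(8m)$.
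\end{proof}

\subsection{Hidden cuts}

Write $\Lambda_s=\sum_{t\le s}D_t$. A predictor that stays accurate on the past is also accurate on whatever part of the future the past dominates.

\begin{definition}[Novelty]
A finite measure $\nu$ is a \emph{novelty measure} for a pattern $D$ and $n\ge0$ cuts if $D_t\le\nu$ for all $t$, and $\Lambda_{t_{j+1}}\le2\Lambda_{t_j}+\nu$ for $0\le j\le n$.
\end{definition}

One measure $\nu$ serves for all the cuts, and by the next lemma it is paid for only once.

\begin{lemma}[The last error]\label{lem:last}
Suppose $\Lambda_{t_{j+1}}\le\alpha\Lambda_{t_j}+\nu$ for $0\le j\le n$. For any sets $B_0,\dots,B_n$,
\[
\sum_{j=0}^n\ \sum_{t_j<t\le t_{j+1}}D_t(B_j)\ \le\ \|\nu\|+\alpha\sum_tD_t\Big(\bigcup_{j\le n:\ t_j\ge t}B_j\Big).
\]
\end{lemma}

\begin{proof}
Compare densities at a point $x$ of $\bigcup_jB_j$, and let $J$ be the last index with $x\in B_J$. The left side has density at most $\Lambda_{t_{J+1}}(x)\le\nu(x)+\alpha\Lambda_{t_J}(x)$. The sum on the right has density exactly $\Lambda_{t_J}(x)$.
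\end{proof}

Take $B_0=Q$ and let $B_j$ be the set where $F_j$ errs. Lemmas~\ref{lem:lasting} and~\ref{lem:last} show that a learner who is told the cuts makes at most $48\ED_n(H)+\|\nu\|$ expected mistakes.

To find the cuts we use \emph{weighted majority} [LW94]: given experts with prior weights $\pi$ of sum at most $1$, this deterministic rule makes at most
\begin{equation}\label{eq:wm}
4\big(M_e+\ln(1/\pi(e))\big)
\end{equation}
mistakes, for every expert $e$ that makes $M_e$. Naming a cut by its round would cost $\ln T$. We name it instead by the number of mistakes that a second learner has made so far. That learner takes its own clock from a third, and so on. Each learner in the chain pays only the logarithm of the overhead of the next.

\begin{definition}[The clocked learner]
Give each round an independent private \emph{color}, equal to $k\ge1$ with probability $2^{-k}$. We define predictors $g^k$ for $k\le k^*=\lceil\log_2T\rceil+1$. The function that $g^k$ uses in a round depends only on the earlier colors and on the earlier examples of color at least $k$. Let $g^{k^*}$ always predict $0$.

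For $k<k^*$, a \emph{tick} is a round of color $k+1$ in which $g^{k+1}$ errs. The ticks divide time into \emph{laps} $1,2,\dots$, each ending at a tick or at round $T$. For each $I\subseteq\{1,\dots,T\}$ there is an expert, which acts as follows.
\begin{itemize}
\item During a lap whose number is in $I$, it copies $g^{k+1}$. At the end of that lap it makes a cut.
\item During the other laps it uses the voted predictor of its latest cut, computed for $|I|$ cuts from the rounds of color $k$ alone. If it has made no cut yet, it predicts $0$.
\end{itemize}
The expert $I=\{i_1<\dots<i_l\}$ has prior weight $\pi(I)=2^{-l-1}\prod_{s=1}^l\frac1{\gamma_s(\gamma_s+1)}$, where $\gamma_s=i_s-i_{s-1}$ and $i_0=0$. These weights sum to at most $1$. The predictor $g^k$ is the weighted majority of the experts, updated only in rounds of color $k$.

The \emph{clocked learner} is $g^1$. If $\LD(H)<\infty$, we combine it by weighted majority, with equal priors, with the standard optimal algorithm, which makes at most $\LD(H)$ mistakes [Lit88].
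\end{definition}

\begin{theorem}[Hidden cuts]\label{thm:hidden}
The clocked learner depends only on $H$ and $T$. For every law, every pattern $D$, any $n\ge0$ cuts, and every novelty measure $\nu$ for them,
\[
\E M=O\Big(\min\big(\LD(H),\ 1+\ED_n(H)+\|\nu\|\big)\Big).
\]
\end{theorem}

\begin{proof}
Let $N_k$ count the mistakes of $g^k$ in rounds of color $k$, and put
\[
\Phi=1+n+\ED_n(H)+\|\nu\|,\qquad a_k=(1+\E N_k)/\Phi.
\]
We claim that for an absolute constant $C_0$ and all $k<k^*$,
\begin{equation}\label{eq:rec}
a_k\le C_0\big(1+\ln(1+a_{k+1})\big).
\end{equation}
Let $I$ be the set of laps that contain one of $t_1,\dots,t_n$. We bound the terms of \eqref{eq:wm} for this expert.

\emph{The prior.} We have $|I|\le n\le\Phi$, and the gaps $\gamma_s$ add up to at most $1+N_{k+1}$. The logarithm is concave, and $l\ln(1+y/l)$ increases with $l$. Hence
\[
\E\ln(1/\pi(I))\le\Phi+2\Phi\ln(1+a_{k+1}).
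\]

\emph{The laps in $I$.} Let $X_i$ count the rounds of color $k$ in lap $i$ in which $g^{k+1}$ errs. The color of a round is independent of its example and of the past. So at each error of $g^{k+1}$, color $k$ is twice as likely as color $k+1$, and the latter ends the lap. Given that lap $i$ begins, therefore, $\Pr[X_i\ge u]\le(2/3)^u$ and $\E(X_i-u)_+\le2(2/3)^u$ for every integer $u\ge0$. At most $1+N_{k+1}$ laps begin. With $u=\lceil\log_{3/2}(1+a_{k+1})\rceil$,
\[
\E\sum_{i\in I}X_i\le nu+\E\sum_i(X_i-u)_+\le nu+2(2/3)^u\,\Phi a_{k+1}\le\Phi(u+2).
\]

\emph{The other laps.} Let $p=2^{-k}$, let $\xi_t$ indicate color $k$, and put $D'_t=\xi_tD_t$ and $\Lambda'_s=\sum_{t\le s}D'_t$. We first check that $D'$ has little novelty. Let $\rho_t\in[0,1]$ be the density of $D_t$ with respect to $\nu$, and define, pointwise on $Q$,
\[
\eta_1=\max_{0\le s\le T}\sum_{t\le s}\rho_t(\xi_t-2p),\qquad\eta_2=\max_{0\le s\le T}\sum_{t\le s}\rho_t(p-2\xi_t).
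\]
For $\rho\in[0,1]$ we have $\E e^{\rho\xi_t}\le e^{2p\rho}$ and $\E e^{-\rho\xi_t}\le e^{-p\rho/2}$. The maximal inequality for non-negative supermartingales gives $\Pr[\eta_1\ge y]\le e^{-y}$ and $\Pr[\eta_2\ge y]\le e^{-y/2}$ at each point, so $\E\eta_1\le1$ and $\E\eta_2\le2$. Now
\[
\Lambda'_{t_{j+1}}\le2p\Lambda_{t_{j+1}}+\eta_1\nu\le4p\Lambda_{t_j}+(2p+\eta_1)\nu\le8\Lambda'_{t_j}+\nu',
\]
where $\nu'=(2p+\eta_1+4\eta_2)\nu$ and $\E\|\nu'\|\le10\|\nu\|$.

Condition on all the colors and on the outcomes of the rounds of color greater than $k$. This fixes the laps, the set $I$, the expert's cuts, and $\nu'$. The rounds of color $k$ remain independent, with pattern $D'$. Let $u_j\ge t_j$ be the end of the lap containing $t_j$, let $B_j$ be the set where the predictor computed at $u_j$ errs, and let $B_0=Q$. A round $t\in(t_j,t_{j+1}]$ outside the laps in $I$ uses that predictor if $j\ge1$. Given also the earlier rounds, it is a mistake of color $k$ with probability at most $D'_t(B_j)$.

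Apply Lemma~\ref{lem:last} to $D'$ with $\alpha=8$. Since $t_j\ge t$ implies $u_j\ge t$, the unions on its right side lie in the sets $A_t$ of Lemma~\ref{lem:lasting} for the expert's own $|I|\le n$ cuts. So these laps contribute at most $10\|\nu\|+192\,\ED_n(H)$ expected mistakes of color $k$.

The three bounds and \eqref{eq:wm} prove \eqref{eq:rec}. Choose an absolute $C_1\ge2$ with $C_0(1+\ln(1+C_1))\le C_1$. Since $\E N_{k^*}\le T2^{-k^*}\le1$, we have $a_{k^*}\le C_1$, and downward induction gives $a_1\le C_1$. Each round has color $1$ with probability $\frac12$, independently of whether $g^1$ errs in it. So $g^1$ makes $2\E N_1\le2C_1\Phi$ expected mistakes, and the combined learner makes $O(\min(\LD(H),\Phi))$. Finally, Proposition~\ref{prop:facts}(b) gives either $n\le\ED_n(H)$ or $\LD(H)=\ED_n(H)$, so the term $n$ can be dropped from $\Phi$.
\end{proof}

\subsection{Optimal learning in every closed model}

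\begin{theorem}[The crossing value]\label{thm:main}
There is an absolute constant $C$ such that the clocked learner makes at most $C\,\Gamma(H,D)$ expected mistakes for every law and every pattern $D$. For every pattern $P$,
\[
\tfrac1{82}\,\Gamma(H,P)\le\Opt(H;[P])\le C\,\Gamma(H,P),
\]
and for every closed model $\M$,
\[
\tfrac1{82}\,\Gamma(H,\M)\le\Opt(H;\M)\le C\,\Gamma(H,\M).
\]
\end{theorem}

\begin{proof}
Let $\Gamma=\Gamma(H,D)$. If $\Gamma<1$, then by \eqref{eq:small} the expected number of examples is $\Gamma$. Assume $\Gamma\ge1$. If $\ED_T(H)\le\Gamma$, then $\min(T,\LD(H))\le\Gamma$ and we are done by Theorem~\ref{thm:hidden}. Otherwise let $n\le T$ be least with $\ED_n(H)>\Gamma$. Then $\Br_n(D)\le\Gamma$ and $\ED_{n-1}(H)\le\Gamma$. An optimal partition has at most $n-1$ cuts, and $\bigvee_jD_{I_j}$ is a novelty measure for them. Theorem~\ref{thm:hidden} gives $\E M=O(\Gamma)$.

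The two upper bounds on $\Opt$ follow, since copying does not increase breadth. The lower bounds are Theorem~\ref{thm:lower}, applied in the second case to each $D\in\M$.
\end{proof}

In particular, two classes whose epoch dimensions agree up to a constant factor are equally hard, up to a constant factor, in every closed model. Blank rounds are only a convenience, because a point of known label can stand in for them.

\begin{corollary}[Bounded densities]\label{cor:density}
For $1<q\le\infty$ and $K\ge2$,
\[
\Opt(H;\mathcal S_{q,K})\asymp\max_{1\le n\le T}\min\big(\ED_n(H),\ T,\ KTn^{1/q-1}\big).
\]
\end{corollary}

\begin{proof}
The upper bound follows from Example~\ref{ex:density}. For the lower bound fix $n$. A single shattered point forces $\frac12$ of a mistake, so we may assume $\ED_n(H)\ge2$. Take $x_0$ and $H'$ from Lemma~\ref{lem:sub}, and $P$ from Example~\ref{ex:runs} with $\varepsilon=\min(1,Kn^{1/q-1}/12)$. By Theorem~\ref{thm:lower},
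\[
\Opt(H';[P])\ge\tfrac1{82}\min\big(\ED_n(H)/2,\ \varepsilon T/4\big).
\]
Showing $x_0$ in every blank round does not help the learner. In run $i$ the resulting distribution is at most $\delta_{x_0}+\varepsilon\kappa(i)$. Let $\mu=\frac23\delta_{x_0}+\frac1{3n}\sum_i\kappa(i)$. A probability measure bounded by $b\mu$ has a density of $L^q(\mu)$ norm at most $b^{1-1/q}$. So our densities have norm at most $\frac32+3\varepsilon n^{1-1/q}\le K$, and the pattern lies in $\mathcal S_{q,K}$.
\end{proof}

Theorem~\ref{thm:hidden} also applies to models that are not closed. For a fixed schedule, the bound of [AQS26] remains true when we count distributions in place of shifts.

\begin{corollary}[Recurring sources]\label{cor:recur}
Suppose every $D_t$ is a mixture of the same $s$ unknown probability distributions, with arbitrary weights depending on $t$. With $\ell=\lceil\log_2(1+2T/s)\rceil$, the clocked learner satisfies
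\[
\E M=O\big(\ED_{s\ell}(H)\big)=O\big(\ell\,\ED_s(H)\big).
\]
\end{corollary}

\begin{proof}
Let the sources be $\mu_1,\dots,\mu_s$, and let $w_i(t)$ be the total weight of $\mu_i$ up to round $t$. Cut whenever some $w_i$ first reaches one of $1,2,4,\dots$. There are at most $\sum_i\log_2(1+2w_i(T))\le s\ell$ cuts. Between consecutive cuts $w_i(t_{j+1})\le2w_i(t_j)+2$, so $2\sum_i\mu_i$ is a novelty measure, of mass $2s$. Apply Theorem~\ref{thm:hidden}, using $\ED_{s\ell}(H)\ge\min(s,\LD(H))$, and then Lemma~\ref{lem:sub}.
\end{proof}

The lower bound $\Omega(\min(T,\ED_s(H)))$ of [AQS26] uses a schedule fixed in advance, so it applies here. For thresholds times a cube, the corollary gives $O(d+s\ell)$, the rate anticipated in their second open problem, even when the distributions recur.

One might hope for an exact formula in the epoch dimensions for all models closed under renaming alone. There is none.

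\begin{proposition}[Previews]\label{prop:preview}
For every $d\ge2$ there are classes $H_1,H_2$ with $\ED_n(H_1)=\ED_n(H_2)=dn$ for all $n$, and a pattern $P$, such that in the model of all patterns $(\kappa P_t)_t$ the optimum is at least $d^2/8$ for $H_1$ and at most $3d$ for $H_2$.
\end{proposition}

\begin{proof}
Let $\Omega=\{1,\dots,d^2\}$. The pattern begins with a \emph{preview} of $d$ rounds that are uniform on $\Omega$, and continues with $\delta_1,\dots,\delta_{d^2}$.

Let $H_1$ be the product of $d$ threshold classes, so that $\ED_n(H_1)=dn$ by additivity [AQS26]. Split $\Omega$ into $d$ groups of $d$, and map the $i$-th group, in order, to an independent random binary search in the $i$-th factor. The preview misses a group with probability $(1-1/d)^d\ge\frac14$, and a missed group costs $d/2$ expected mistakes.

The points of $H_2$ are pairs $(v,i)$, with $v$ a finite word over the alphabet $\{0,1\}^d$ and $1\le i\le d$. For each infinite word $w$, a hypothesis labels $(v,i)$ by $1$ exactly when $v$ is a prefix of $w$ and the next letter of $w$ has $i$-th bit $1$. Asking for one letter per batch shows $\ED_n(H_2)\ge dn$. A label $1$ at $(v,i)$ determines all labels at the other words of length at most $|v|$. So a shattered set uses only one word, $\VC(H_2)=d$, and $\ED_n(H_2)=dn$.

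For $H_2$, predict $1$ only when the past examples force it. Give a positive point $(v,i)$ the depth $|v|$ and a negative point the depth $-1$, and let $\delta$ be the greatest depth in the preview. The preview costs at most $d$ mistakes. Later mistakes fall on positive points of depth at least $\delta$, and at most $d$ of them have depth exactly $\delta$. The later distributions average to the preview distribution, so by symmetry the expected number of later points deeper than $\delta$ is at most $d^2/(d+1)$.
\end{proof}

\subsection{Adaptive adversaries}\label{sec:adaptive}

An adversary who watches the examples breaks the independence used in Lemma~\ref{lem:lasting}. Theorem~\ref{thm:loo} is deterministic, however, and the method of Moran and Yehudayoff [MY16] turns it into a compression scheme that serves all the cuts at once.

\begin{theorem}[Adaptive choices]\label{thm:adaptive}
A deterministic learner depending only on $H$ and $T$ has the following guarantee. Let the adversary fix a law and a measure $\mu$ with $\|\mu\|\le K$, where $K\ge1$, and choose each $D_t\le\mu$ after seeing the earlier rounds. Let $n\ge1$, and suppose that every run has $n$ cuts with a novelty measure of mass at most $v$; the cuts and the measure may depend on the run. Then
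\[
\E M=O\Big(\min\big(\LD(H),\ \ED_n(H)\ln T\ln(KT)+v\big)\Big).
\]
\end{theorem}

\begin{proof}
We may assume that the adversary is deterministic and that $n\le T$. After combining with the standard optimal algorithm as before, we may also assume $n\le\ED_n(H)$. Let $m=6\ED_n(H)$, $L=\lfloor18\ln T\rfloor+1$, and $s=n+mL$.

An expert $e$ consists of $n$ cuts and $L$ lists of $m$ rounds each. After its $j$-th cut it predicts by the majority $F^e_j$ of the $L$ anchored predictors of these lists, ignoring blank rounds; up to the first cut it predicts $0$. There are at most $T^s$ such experts. Run weighted majority over them, for all $n\le T$, with prior $2^{-n}T^{-s}$. Define $A^e_t$ from the $F_j^e$ as in Lemma~\ref{lem:lasting}. It is determined by the examples in the set $\tau_e$ of rounds listed by $e$.

Fix a run that is not entirely blank, together with its cuts. Draw $m+1$ rounds independently from any distribution on the nonblank rounds. By Theorem~\ref{thm:loo} and symmetry, the first $m$ lose the last with probability at most $\frac13$. By the minimax theorem, some distribution on lists of $m$ nonblank rounds loses each nonblank round with probability at most $\frac13$. By Hoeffding's inequality, at least half of $L$ independent lists lose a given round with probability at most $e^{-L/18}<1/T$. So some expert $e^*$ has the given cuts, lists only nonblank rounds, and satisfies $x_t\notin A_t^{e^*}$ for all $t$. Here and below, a blank round counts as $x_t\notin A_t^e$.

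For each fixed $e$, let
\[
Y_e=\one[\tau_e\text{ has no blank round}]\prod_{t\notin\tau_e}\one[x_t\notin A_t^e]\exp\big(D_t(A^e_t)\big).
\]
Then $\E Y_e\le K^s$. To see this, write the expectation as an iterated integral, replace $D_t$ by $\mu$ for $t\in\tau_e$, and move those integrals outside by Tonelli's theorem. The sets $A^e_t$ are now fixed. Integrating the remaining factors from the last round backward, each gives $(1-D_t(A_t^e))\exp(D_t(A_t^e))\le1$.

Let $M_e$ be the number of mistakes of $e$, and $\bar M_e$ the sum of their conditional probabilities given the past. Then $Z_e=\exp(M_e-2\bar M_e)$ has expectation at most $1$. By Lemma~\ref{lem:last}, $\bar M_{e^*}\le v+2(s+\ln Y_{e^*})$, so
\[
M_{e^*}\le2v+4s+4\ln\Big(1+\sum_eY_e\Big)+\ln\Big(1+\sum_eZ_e\Big),
\]
with sums over the experts that have $n$ cuts. By Jensen's inequality the right side has expectation $O(v+s\ln(KT))$. An entirely blank run has no mistakes, so \eqref{eq:wm} completes the proof.
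\end{proof}

For example, an adversary who fixes $\kappa$ and then chooses $D_t\le\kappa P_t$ adaptively forces only $O(\Gamma(H,P)\log^2T)$ mistakes: take $\mu=\sum_t\kappa P_t$ and argue as in Theorem~\ref{thm:main}. An adversary who schedules $s\le T$ fixed sources adaptively forces only $O(\ED_s(H)\log^3T)$, by the cuts of Corollary~\ref{cor:recur}.

\section{Related work}

\textbf{The epoch dimension.} The dimension, its recursion, the random-path adversary, and the use of the remaining dimension as a potential are from [AQS26]. Lemma~\ref{lem:budget} is a penalized form of their lemma on high-value labelings. Their analysis concerns the current epoch only, and allows each new distribution to be chosen adaptively without constraint, so our results do not contain their upper bound. What we add is control of the errors on all earlier distributions, which lets one interval between cuts contain any number of shifts.

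\textbf{Smoothed and constrained adversaries.} Smoothed online learning goes back to [RST11], and was extended to divergence constraints in [BP23]. Unknown base measures were treated in [WGS23; BRS24]. For that setting Blanchard [Bla25] proved regret $O(\sqrt{dT/\sigma}\,\ln^{5/2}T)$ for VC dimension $d$, and exhibited a class that needs order $\sqrt{dT/\sigma}$ mistakes; see [CY26] for regression. These upper bounds allow adaptivity and noise, but give worst-case rates over classes. Corollary~\ref{cor:density} gives the rate of each class, without logarithms, for independent noiseless examples. Blanchard and Kpotufe [BK25] and Blanchard, Shetty, and Rakhlin [BSR26] characterize when a general family of distributions permits learning. The fragmentation numbers of [BSR26] are the closest relatives of breadth that we know. Comparing a distribution with the sum of its predecessors is a familiar device [XFB+23; BRS24]; Lemma~\ref{lem:last} applies it once per point, at that point's last error.

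\textbf{Recurring distributions.} Wu, Grama, and Szpankowski [WGS23] introduced processes with at most $s$ distinct conditional distributions and unlimited switching. For mixable losses they obtain regret of order $s\VC(H)\log^3T$, up to a further logarithmic factor, even when the distributions are invented adaptively. For fixed sources under one law, Corollary~\ref{cor:recur} and Theorem~\ref{thm:adaptive} replace $s\VC(H)$ by $\ED_s(H)$.

\textbf{Forgetting.} Catastrophic forgetting was documented by McCloskey and Cohen [MC89]. For tasks with a common solution, [EMW+22] analyze it in linear regression, and [CPP22] prove lower bounds on the memory needed to avoid it. Our learner keeps its examples, so Theorem~\ref{thm:forget} concerns the statistical price of remembering and does not conflict with those bounds. Points that an updated model newly gets wrong are studied empirically as negative flips [YXK+21].

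\textbf{One-inclusion graphs and compression.} For one cut, Theorem~\ref{thm:loo} is the leave-one-out bound of [HLW94] up to a factor $2$. The stability of anchors is the property that defines stable compression schemes [BHMZ20]. An anchor does not determine the predictor, however. It determines only which one-inclusion graphs the later predictors consult.

\section{Conclusion}

In every closed model, the optimal number of mistakes depends on the class only through its epoch dimensions, and on the model only through its breadths (Theorem~\ref{thm:main}). The reason is that a learner can be retrained $n$ times while losing only $O(\ED_n(H))$ of its examples, counted over the whole future.

\textbf{Open problems.} (1) Are the logarithms in Theorem~\ref{thm:adaptive} necessary? (2) If $s$ recurring sources may be invented adaptively, with no measure fixed in advance above them, is the optimal number of mistakes still $\ED_s(H)$ up to logarithms? (3) Proposition~\ref{prop:preview} shows that models without withholding need a finer invariant of the class. What is it? (4) Our learners compute epoch dimensions and are not efficient. For which classes can anchors be found in polynomial time?

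The rivers may return as often as they like; the learner pays only for its cuts and for the water that is new.

\section*{References}

[AQS26] C. Aberl\'e, E. Quinn, and A. Saday. Look buddy, it's transient, shifting like water: learning dimensions for punctuated equilibria. arXiv:2611.39238, 2026.

[BHMZ20] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.

[BK25] M. Blanchard and S. Kpotufe. Distributionally-constrained adversaries in online learning. arXiv:2506.10293, 2025.

[Bla25] M. Blanchard. Agnostic smoothed online learning. \emph{STOC}, 2025. arXiv:2410.05124.

[BP23] A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. \emph{COLT}, 2023.

[BRS24] A. Block, A. Rakhlin, and A. Shetty. On the performance of empirical risk minimization with smoothed data. \emph{COLT}, 2024.

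[BSR26] M. Blanchard, A. Shetty, and A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.

[CPP22] X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. \emph{FOCS}, 2022.

[CY26] X. Chen and Y. Yu. Agnostic smoothed online regression with adversarial responses. arXiv:2609.32478, 2026.

[EMW+22] I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? \emph{COLT}, 2022.

[HLW94] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 1994.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 1988.

[LW94] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 1994.

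[MC89] M. McCloskey and N. J. Cohen. Catastrophic interference in connectionist networks: the sequential learning problem. \emph{Psychology of Learning and Motivation}, 1989.

[MY16] S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 2016.

[RST11] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: stochastic, constrained, and smoothed adversaries. \emph{NeurIPS}, 2011.

[WGS23] C. Wu, A. Grama, and W. Szpankowski. Online learning in dynamically changing environments. \emph{COLT}, 2023. arXiv:2302.00103.

[XFB+23] T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.

[YXK+21] S. Yan, Y. Xiong, K. Kundu, S. Yang, S. Deng, M. Wang, W. Xia, and S. Soatto. Positive-congruent training: towards regression-free model updates. \emph{CVPR}, 2021.

\end{document}
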